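# Quantum Probe Tomography Near the Heisenberg Limit, at Any Finite Range and from Any State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many quantum systems can be reached only through one small probe. Chen, Cotler and Huang showed that a generic translation- and rotation-invariant nearest-neighbor Hamiltonian in up to three dimensions can be learned to accuracy $\varepsilon$ from a single site. Their algorithm uses high-temperature Gibbs states and $\mathrm{poly}(1/\varepsilon)$ queries and evolution time. We give an algorithm with $\widetilde O(\log(1/\varepsilon))$ queries and total evolution time $\varepsilon^{-1}e^{O(\sqrt{\log(1/\varepsilon)})}$, which attains the Heisenberg exponent. It acts only on the probed qubit, its cost is independent of the system size, and the initial states may be unknown and adversarial. The guarantee also extends to generic translation-invariant qubit Hamiltonians of any finite range, with many-body terms, in any dimension. These are recovered up to lattice symmetries fixing the probe.

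## 1 Introduction

A Hamiltonian can be learned to accuracy $\varepsilon$ in evolution time $O(1/\varepsilon)$, the Heisenberg limit, when every qubit can be controlled [HTFS23]. The control isolates a few qubits, which then accumulate a phase coherently. A spin sensor inside a material has no such control over its surroundings.

Chen, Cotler and Huang [CCH25] formalized learning in this situation as *quantum probe tomography*. They proved that one site of a thermal system suffices to learn a generic member of a twelve-parameter nearest-neighbor family. For that family, their stated bounds are $O(\varepsilon^{-12})$ queries and $O(\varepsilon^{-10})$ evolution time, and they proposed Heisenberg scaling as a goal. Their method needs a tunable high temperature, and each new family needs its own symbolic computation.

There is an evident obstacle to Heisenberg scaling. The neighbors of the probe cannot be isolated from the bulk, so the couplings we wish to measure also dephase the probe. This leads to our question:

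> *Can one qubit learn its surroundings at nearly the Heisenberg limit, knowing nothing about their state?*

We show that it can. Certain polynomials in the operators that couple the probe to its environment are almost multiples of the identity. Pulses on the probe turn such a polynomial into a rotation of the probe. The rotation is the same for every state of the environment, so it can be accumulated for a long time.

## 2 Results

### 2.1 Setting

#### 2.1.1 Computational Model

A *query* is one experiment. It alternates instantaneous channels on the probe qubit $0$ with forward evolution under $H$, and ends by measuring the probe. These are the operations of [CCH25, Section 2.1.1]. There are no ancillas.

We drop the requirement that a query start in a Gibbs state. An adversary who knows $H$ and all earlier experiments chooses the initial state, before the learner makes its random choices for that query. This includes Gibbs states at any unknown temperature, ground states, and the state left by the previous query.

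#### 2.1.2 Hamiltonian Families

A *family* is a linear map $\lambda\mapsto H_\lambda$ from $\mathbb R^N$ to translation-invariant finite-range qubit Hamiltonians on $\mathbb Z^D$. The physical system is any finite box around the probe, or torus, larger than a constant depending on the family. Write $\sigma_x$ for the vector of Pauli operators at $x$. We treat two classes.

The *nearest-neighbor family* of [CCH25] is
$$H=\sum_x h\cdot\sigma_x+\sum_x\sum_{i=1}^D\sigma_x^{\mathsf T}J\,\sigma_{x+e_i},\qquad h\in\mathbb R^3,\quad J\in\mathbb R^{3\times3}.\tag{1}$$
Its symmetry group $\Gamma$ is generated by lattice inversion, which acts as $J\mapsto J^{\mathsf T}$.

For a *full finite-range family*, fix a translation-invariant collection $\mathcal E$ of nonempty subsets of $\mathbb Z^D$ of bounded diameter, closed under taking nonempty subsets. Assume that $S=\{v\ne0:\{0,v\}\in\mathcal E\}$ generates $\mathbb Z^D$. There is one parameter for each translation class of Pauli strings with support in $\mathcal E$. An example is the family of all Hamiltonians of range $r\ge 1$ with at most $k$-body terms, $k\ge2$. The symmetry group is
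$$\Gamma=\{g\in GL_D(\mathbb Z):g\mathcal E=\mathcal E\}.$$
It is finite because it permutes the generating set $S$. It relabels the unprobed qubits, so the probe cannot detect it.

#### 2.1.3 Identifiability

Call two sites adjacent if a term of the family acts on both. Let $B_j$ be the ball of radius $j$ about the probe in this graph. Write
$$H_\lambda=H_E+\sum_{\mu=1}^3\sigma_0^\mu\otimes F_\mu,\qquad \mathcal L=i[H_\lambda,\cdot],\qquad \mathcal L_E=i[H_E,\cdot],$$
where $H_E$ and $F_\mu$ act on the environment.

Fix a depth $\ell$. Let $\mathfrak F$ be the complex algebra of noncommutative polynomials in Hermitian letters $y_{\mu,j}$, with $1\le\mu\le3$ and $0\le j<\ell$. The substitution
$$\pi_\lambda(y_{\mu,j})=\mathcal L_E^j(F_\mu)$$
is a $*$-representation of $\mathfrak F$ on the Hilbert space $\mathcal H$ of $B_\ell\setminus\{0\}$.

**Definition 2.1.** Let a finite group $\Gamma$ act by permuting the coordinates of $\lambda$. The family is *separated* if there are a depth $\ell$ and a nonzero real polynomial $Q_0$ such that:

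- **(a)** $\pi_{g\lambda}$ is unitarily equivalent to $\pi_\lambda$ for all $g\in\Gamma$ and all $\lambda$.
- **(b)** If $Q_0(\lambda)Q_0(\lambda')\ne0$ and some $T\ne0$ satisfies $T\pi_\lambda(w)=\pi_{\lambda'}(w)T$ for all $w\in\mathfrak F$, then $\lambda'\in\Gamma\lambda$.

Condition (b) says that inequivalent generic parameters have no irreducible sector in common. It is purely qualitative.

### 2.2 End-to-End Learning Guarantee

The algorithm has three stages.

1. *Find a rough estimate.* Short randomized experiments estimate expectations of the operators $\pi_\lambda(w)$ in one unknown state. Separation implies that these locate $\Gamma\lambda$.
2. *Build scalar readouts.* From an estimate $\hat\lambda$, construct polynomials whose values are, to first order, known multiples of $(\lambda_i-\hat\lambda_i)\mathbb 1$.
3. *Accumulate a phase.* Turn each readout into a probe rotation, measure its angle, and halve the error. Return to Stage 2.

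As in [CCH25], a *smoothed* parameter is $\lambda\sim\mathcal N(\bar\lambda,\varsigma^2 I)$, where $\bar\lambda$ is arbitrary with $\|\bar\lambda\|_\infty\le R$. We take $R\ge1\ge\varsigma>0$.

**Theorem 2.2** (see Theorem F.1). *For every separated family there are a constant $C$, a factor $\kappa=\mathrm{poly}(R,1/\varsigma,1/\delta)$, and an algorithm with the following guarantee. For smoothed $\lambda$ and adversarial initial states, with probability at least $1-\delta$ it outputs $\hat\lambda$ with $\min_{g\in\Gamma}\|\hat\lambda-g\lambda\|_\infty\le\varepsilon$. It uses*

- *total evolution time $\kappa\,\varepsilon^{-1}e^{C\sqrt{\log(1/\varepsilon)}}$;*
- *$\kappa+O\big(\log(1/\varepsilon)\log(\log(1/\varepsilon)/\delta)\big)$ queries;*
- *$\kappa+O(\log^2(1/\varepsilon))$ operations on real numbers for post-processing.*

*Every interval of free evolution lasts at least $\kappa^{-1}e^{-C\sqrt{\log(1/\varepsilon)}}$. No bound depends on the system size.*

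**Theorem 2.3.** *The following families are separated, and so satisfy the guarantee of Theorem 2.2:*

1. *the nearest-neighbor family (1), for $D=1,2,3$;*
2. *every full finite-range family, for every $D\ge1$.*

The first part improves [CCH25, Theorem 2.2] on its own families. The exponent of $1/\varepsilon$ is optimal for a guarantee valid at all system sizes (Proposition F.2). Since the queries can be run back to back, the system never has to be prepared a second time.

## 3 Discussion

Several questions remain open. We do not remove the factor $e^{O(\sqrt{\log(1/\varepsilon)})}$, so we do not obtain exactly $O(1/\varepsilon)$. Our dependence on $1/\varsigma$ is polynomial, whereas [CCH25] also asks for a linear one. The constants depend on the family and are not explicit. The algorithm uses finitely many polynomials and elementary pulse sequences, fixed once per family, which we obtain by existence arguments.

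We also use many ideal pulses per query. The model of [CCH25] permits this, although their algorithm needs only one. It would be useful to understand the effect of imperfect pulses.

# Appendices

**Roadmap.** Appendix A reviews earlier work and Appendix B collects tools. Appendices C, D and E develop the three stages, and Appendix F combines them. Appendices G and H prove the two parts of Theorem 2.3.

## A Related Work

The model and its smoothed analysis come from [CCH25], as does the plan of a grid search followed by local refinement. Earlier work identified structured spin chains through a boundary spin [BMN09, SC17] and studied which finite environments a probe can distinguish [OMTK13].

The closest recent result on precision is that of Liu et al. [LXG+26]. They learn inhomogeneous two-body Hamiltonians at the Heisenberg limit with one measurable qubit, but apply fast control throughout the system. Gong et al. [GMC+26] obtain $\widetilde O(\varepsilon^{-2})$ smoothed guarantees with restricted preparation and measurement of all qubits. Matsuura et al. [MKS+26] fit infinite-temperature probe autocorrelations, with a Jacobian condition for local identifiability. These works do not give a near-Heisenberg guarantee with control of one site.

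Several ingredients are borrowed. Kato, Owari and Maruyama [KOM18] showed that Jordan algebras govern control through a qubit. Our readouts are in the spirit of central polynomials [For72]. Lemma E.1 follows Sussmann's symmetrization argument [Sus87]. The recursion in Lemma E.2 adapts Suzuki's formulas [Suz90] and concatenated error suppression [KL05, KLV10]. The halving schedule is that of robust phase estimation [KLY15]. Deducing generic uniqueness of a tensor product structure from one example has a precedent in [CPR19].

Our contributions are the passage from separation to scalar readouts, their amplification uniformly in system size, and the two separation proofs.

## B Preliminaries

**Notation.** Constants $c,C>0$ depend only on the family and may change from line to line. We take $\varepsilon,\delta,\gamma\in(0,1/10)$ and write $L(\tau)=e^{C\sqrt{\log\tau}}$. In Appendices C and E, $\lambda\in[-1,1]^N$. The algebra of operators on a set $X$ of sites is $\mathcal A_X$. Pauli matrices without a site index act on the probe, and $\sigma^0=\mathbb 1$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

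### B.1 Series Expansions in Time

The following is the standard commutator bound.

**Lemma B.1.** *Let $H_1,\dots,H_r$ have terms on at most $k$ sites, with total norm at most $g$ at each site. Let $\mathcal L_j=i[H_j,\cdot]$, let $\mathcal C_j$ be probe channels, and let $a\in\mathcal A_0$. For complex times with $\sum_j|t_j|\le1/(4gk)$,*
$$\big\|\mathcal C_0^\dagger e^{t_1\mathcal L_1}\mathcal C_1^\dagger\cdots e^{t_r\mathcal L_r}\mathcal C_r^\dagger(a)\big\|\le2\|a\|.$$

*Proof.* Expand in commutators with individual terms. After $j$ commutators, each summand is supported on at most $(j+1)k$ sites, including the probe. The next commutator therefore multiplies the sum of norms by at most $2gk(j+1)$. Adjoint channels do not increase norms. Any ordered choice of $m$ derivations thus has norm at most $(2gk)^m m!\,\|a\|$. By the multinomial theorem, the series is bounded by $\sum_m(2gk\sum_j|t_j|)^m\|a\|$. ∎

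### B.2 Lie-Theoretic Tools

**Fact B.2** ([JS72, Kre74]). *If $X_1,\dots,X_n$ generate the Lie algebra of a connected Lie group, then the semigroup generated by the elements $e^{tX_j}$, $t\ge0$, has nonempty interior.*

Call invertible real $3\times3$ matrices $M,M'$ *linked* if $M'=MR^{\mathsf T}$ for some $R\in SO(3)$. Linked matrices have the same determinant and the same $MM^{\mathsf T}$.

**Lemma B.3** (a form of Goursat's lemma). *Let $M_1,\dots,M_n$ be invertible. Let $\mathfrak g\subset(\mathbb R^3,\times)^n$ be the Lie algebra generated by the vectors $(M_b^{\mathsf T}u)_b$, $u\in\mathbb R^3$. For each $a$ and $u$, it contains the vector whose entry $b$ is $R_bu$ if $M_b=M_aR_b^{\mathsf T}$ with $R_b\in SO(3)$, and is zero if $M_b$ is not linked to $M_a$.*

*Proof.* A subalgebra of a compact Lie algebra is the direct sum of its center and simple ideals. Each coordinate projection $p_b$ maps $\mathfrak g$ onto a simple algebra. So it is an isomorphism on one simple ideal $I_b$ and kills the other summands. Now $I_a=I_b$ exactly when $p_b=Rp_a$ for an automorphism $R$ of $(\mathbb R^3,\times)$, that is, for $R\in SO(3)$. On generators this reads $M_b^{\mathsf T}=RM_a^{\mathsf T}$. The claimed vectors are the elements of $I_a$. ∎

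We apply this to operators through the Lie homomorphism $u\mapsto-\frac i2u\cdot\sigma$. For example, if the $M_x$ are pairwise unlinked, the three components of $\sum_{x\in X}M_x\sigma_x$ generate $\mathcal A_X$.

### B.3 Algebraic Geometry and Anti-Concentration Tools

**Fact B.4** (Łojasiewicz; [BCR98, Section 2.6]). *If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^a\le C|f|$ for some $a,C>0$.*

**Fact B.5** (Chevalley). *A subset of $\mathbb C^N$ defined by polynomial equations, Boolean operations and quantifiers over $\mathbb C$ is constructible. If it misses a nonempty Euclidean open set, it therefore lies in the zero set of a nonzero polynomial.*

**Lemma B.6.** *If $Q$ has degree $d\ge1$ and $x\sim\mathcal N(\bar x,\varsigma^2I)$, then $\Pr[|Q(x)|<\gamma]\le C_Q\gamma^{1/d}/\varsigma$.*

*Proof.* Choose a unit vector $v$ at which the top-degree part of $Q$ takes a value $a\neq0$. On every line parallel to $v$, $Q=a\prod_{j\le d}(t-z_j)$. So $|Q|<\gamma$ forces $t$ to lie within $(\gamma/|a|)^{1/d}$ of some $\operatorname{Re}z_j$. The conditional density of $t$ is at most $1/\varsigma$. ∎

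## C Estimating Moments in an Unknown State

Let $\mathcal W$ be the set of words in the letters of length at most $2(\dim\mathcal H)^2$.

**Lemma C.1.** *Let $0<\eta<1/10$. With $\eta^{-C}\log(1/\delta)$ queries of bounded duration, one can compute numbers $m_w$ such that, with probability at least $1-\delta$, some state $\rho$ on $\mathcal H$ satisfies*
$$|m_w-\operatorname{tr}(\rho\,\pi_\lambda(w))|\le\eta\qquad\text{for all }w\in\mathcal W.$$
*Every interval of free evolution has length at least $c\eta$.*

*Proof.* Call an environment operator $O=O(\lambda)$ *accessible* if $\sigma^1\otimes O$ is a complex linear combination of operators
$$\mathcal C_0^\dagger\mathcal L\,\mathcal C_1^\dagger\mathcal L\cdots\mathcal L\,\mathcal C_r^\dagger(\sigma^3),\tag{2}$$
with channels and coefficients independent of $\lambda$ and the system size. The identity is accessible.

For $\mu\ne0$ and any $\nu$, consider the channels $\rho\mapsto\frac12(\operatorname{tr}(\rho)\mathbb 1\pm\operatorname{tr}(\sigma^\nu\rho)\sigma^\mu)$. Half the difference of their adjoints sends $\sigma^\mu$ to $\sigma^\nu$ and kills the other three Paulis. So we may extract any $\sigma^\mu$ component with $\mu\neq 0$ and attach it to any $\sigma^\nu$. Direct computation gives
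$$\mathcal L(\sigma^1\otimes O)=\sigma^1\otimes\mathcal L_EO+\mathbb 1\otimes i[F_1,O]+\sigma^3\otimes\{F_2,O\}-\sigma^2\otimes\{F_3,O\},$$
$$\mathcal L(\mathbb 1\otimes O)=\mathbb 1\otimes\mathcal L_EO+\sum_\mu\sigma^\mu\otimes i[F_\mu,O].$$
These identities and their cyclic permutations show that $\mathcal L_E$, $\{F_\mu,\cdot\}$ and $[F_\mu,\cdot]$ preserve accessibility. Hence so does left multiplication by $F_\mu$. By $(\mathcal L_EA)O=\mathcal L_E(AO)-A\mathcal L_EO$, so does left multiplication by each $\mathcal L_E^jF_\mu$. Thus every $\mathbb 1\otimes\pi_\lambda(w)$ is a combination of operators (2).

The operator (2) is the mixed derivative $\partial_{t_1}\cdots\partial_{t_r}$ at zero of the function in Lemma B.1. By Cauchy's estimates, the mixed forward difference with small step $t$ approximates it within $Ct$. We obtain a constant number $M$ of experiments, with $\pm1$ outcomes and Heisenberg observables $O_e$, such that
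$$\Big\|\sum_ec_{w,e}O_e-\mathbb 1\otimes\pi_\lambda(w)\Big\|\le Ct,\qquad|c_{w,e}|\le Ct^{-C}.$$

Take $t=c\eta$. In query $j$, choose $e$ uniformly and multiply the outcome by $Mc_{w,e}$. Let $\rho_j$ be the marginal on $\mathcal H$ of the initial state of that query. Conditioned on the past and on that state, the result has mean within $\eta/2$ of $\operatorname{tr}(\rho_j\pi_\lambda(w))$. Let $m_w$ be the empirical mean and $\rho$ the average of the $\rho_j$. Azuma's inequality finishes the proof. ∎

**Lemma C.2.** *Let the family be separated, let $Q$ be a fixed nonzero multiple of $Q_0$, and fix $c_0>0$. If $|Q(\lambda)|\ge\gamma$, then with probability at least $1-\delta$ one can find $\hat\lambda\in[-1,1]^N$ within $c_0\gamma^3$ of $\Gamma\lambda$. The queries, evolution time and computation are at most $\gamma^{-C}\log(1/\delta)$.*

*Proof.* Suppose that $\operatorname{tr}(\rho\pi_\lambda(w))=\operatorname{tr}(\rho'\pi_{\lambda'}(w))$ for all $w\in\mathcal W$. The image of $\pi_\lambda\oplus\pi_{\lambda'}$ has dimension at most $2(\dim\mathcal H)^2$, so these words span it. Hence the two functionals agree on $\mathfrak F$. Their common GNS representation is contained in a multiple of $\pi_\lambda$ and in a multiple of $\pi_{\lambda'}$. The two representations therefore share an irreducible summand, which gives a nonzero intertwiner.

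By Definition 2.1(b) and Fact B.4, for all states $\rho,\rho'$ and all $\lambda,\lambda'\in[-1,1]^N$,
$$\big(|Q(\lambda)Q(\lambda')|\operatorname{dist}_\infty(\lambda',\Gamma\lambda)\big)^a\le C\max_{w\in\mathcal W}\big|\operatorname{tr}(\rho\pi_\lambda(w))-\operatorname{tr}(\rho'\pi_{\lambda'}(w))\big|.\tag{3}$$

Apply Lemma C.1 with $\eta=\gamma^{C'}$. Search a $c\eta$-net of pairs $(\lambda',\rho')$ for one that has $|Q(\lambda')|\ge\gamma/2$ and matches all $m_w$ within $2\eta$. The net has size $\eta^{-C}$, and its point nearest to $(\lambda,\rho)$ passes. By (3), any passing point is accurate enough when $C'$ is large. ∎

## D Constructing Scalar Readouts

A *Jordan monomial* is obtained from letters by repeated use of $u\circ v=(uv+vu)/2$. Its degree is computed by giving $y_{\mu,j}$ degree $j+1$. Let $\mathcal J\subset\mathfrak F$ be the real span of $1$ and these monomials. These are the polynomials that we will implement with unitary pulses. We write $\partial_j\pi_\lambda(w)$ for the derivative in $\lambda_j$ with $w$ held fixed.

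**Theorem D.1.** *For a separated family there are Jordan monomials $w_1,\dots,w_M$ and real polynomials $c_{i,a}$ and $q\ne0$ such that $W_{i,\lambda}=c_{i,0}(\lambda)+\sum_{a\ge1}c_{i,a}(\lambda)w_a$ satisfies*
$$\pi_\lambda(W_{i,\lambda})=0,\qquad\partial_j\pi_\lambda(W_{i,\lambda})=q(\lambda)\,\delta_{ij}\mathbb 1\qquad(1\le i,j\le N).$$

*Proof.* **Step 1: Decompose into smooth blocks.** Put $\mathcal J_\lambda=\pi_\lambda(\mathcal J)$. Choose a nonempty open set $\Omega\subset\{Q_0\neq0\}$ on which $\mathcal J_\lambda$ has maximal dimension and has a basis $\pi_\lambda(x_1),\dots,\pi_\lambda(x_r)$, with fixed $x_b\in\mathcal J$. For $w\in\mathcal J$, the coordinates of $\pi_\lambda(w)$ in this basis are smooth in $\lambda$. Differentiating them at a point of $\Omega$ shows that
$$\pi_\lambda(w)=0\ \Longrightarrow\ \partial_j\pi_\lambda(w)\in\mathcal J_\lambda.\tag{4}$$

Let $Z_\lambda$ consist of the elements of $\mathcal J_\lambda$ that commute with $\pi_\lambda(\mathfrak F)$. Shrink $\Omega$ so that $Z_\lambda$ has constant dimension and a smooth basis. It is a commutative unital algebra of Hermitian matrices, so it is spanned by orthogonal projections $P_1,\dots,P_u$ summing to $\mathbb 1$. These are the spectral projections of any element of $Z_\lambda$ with $u$ distinct eigenvalues. After shrinking again, they are smooth in $\lambda$.

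**Step 2: Every block detects every direction.** Fix one projection $P$, and set $t_x(\lambda)=\operatorname{tr}(P(\lambda)\pi_\lambda(x))$ for $x\in\mathcal J$. The derivative of $P$ is off-diagonal with respect to $P$, while $\pi_\lambda(x)$ commutes with $P$. Hence
$$\partial_jt_x=\operatorname{tr}(P\,\partial_j\pi_\lambda(x)).\tag{5}$$
Shrink $\Omega$ so that the span of the gradients $\nabla t_x$ has constant dimension. We claim that this dimension is $N$.

Otherwise, choose finitely many $t_x$ whose gradients form a local basis of the span. Their level set contains a nonconstant smooth curve, along which every $t_x$ is constant. The restrictions of $\pi_\lambda$ to the range of $P(\lambda)$ then all have the same kernel $\mathcal K=\{x:t_{x^2}=0\}$ in $\mathcal J$. So they factor through the quotient of $\mathfrak F$ by the ideal generated by $\mathcal K$.

This quotient is finite-dimensional. Indeed, it is generated by a basis $e_1,\dots,e_s$ of $\mathcal J/\mathcal K$, and each $e_ae_b+e_be_a$ lies in the span of that basis. Ordered products of distinct basis elements therefore span it.

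A finite-dimensional algebra has finitely many irreducible representations. Thus infinitely many points of the curve share an irreducible summand. Two of them lie in different $\Gamma$-orbits, contradicting Definition 2.1(b). This proves the claim. Repeat the argument for each block.

**Step 3: Make the derivative scalar.** Fix $\lambda\in\Omega$, a block $P$, and $x\in\mathcal J$. Choose a real polynomial $f$ with $f=0$ and $f'=1$ on the spectrum of $\pi_\lambda(x)$. Then $\pi_\lambda(f(x))=0$. By (4), the operator $Y_j=\partial_j\pi_\lambda(f(x))$ lies in $\mathcal J_\lambda$. By cyclicity of the trace and (5),
$$\operatorname{tr}(PY_j)=\operatorname{tr}\big(Pf'(\pi_\lambda(x))\,\partial_j\pi_\lambda(x)\big)=\partial_jt_x.$$

Summing over the letters, define
$$\mathcal D(w)=\sum_y[y,[y,w]]=4\sum_y\big(y^2\circ w-y\circ(y\circ w)\big).$$
This map preserves $\mathcal J$. The corresponding map $\mathcal D_\lambda$ on matrices is positive semidefinite for the Hilbert–Schmidt inner product, and its kernel is the commutant of $\pi_\lambda(\mathfrak F)$. Choose a real polynomial $\chi$ such that $\chi(\mathcal D_\lambda)$ is the orthogonal projection onto that kernel. It maps $\mathcal J_\lambda$ into $Z_\lambda$ and fixes $P$.

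Choose $z\in\mathcal J$ with $\pi_\lambda(z)=P$, and let $W=z\circ\chi(\mathcal D)(f(x))$. Since $\pi_\lambda(f(x))=0$, we have $\pi_\lambda(W)=0$, and the product rule gives
$$\partial_j\pi_\lambda(W)=P\,\chi(\mathcal D_\lambda)(Y_j)=\frac{\partial_jt_x}{\operatorname{tr}P}\,P.$$
By Step 2, a linear combination over $x$ has derivatives $\delta_{ij}P$. Summing over blocks gives derivatives $\delta_{ij}\mathbb 1$.

**Step 4: Obtain polynomial coefficients.** Given a bound on the degree of $W_1,\dots,W_N\in\mathcal J$, the equations $\pi_\lambda(W_i)=0$ and $\partial_j\pi_\lambda(W_i)=\delta_{ij}\mathbb 1$ form a finite linear system over $\mathbb R[\lambda]$. If it has no solution over $\mathbb R(\lambda)$, comparison of ranks shows that it is solvable only on a null set of parameters. By Step 3, each point of $\Omega$ admits a solution for some degree bound. Countably many null sets cannot cover $\Omega$, so some degree bound admits a solution over $\mathbb R(\lambda)$. Let $q$ be its common denominator. ∎

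Rescale so that $|q|,|c_{i,a}|\le1$ on $[-2,2]^N$. For $\lambda,\hat\lambda$ in this box, Taylor's theorem gives
$$\big\|\pi_\lambda(W_{i,\hat\lambda})-q(\hat\lambda)(\lambda_i-\hat\lambda_i)\mathbb 1\big\|\le C\|\lambda-\hat\lambda\|_\infty^2.\tag{6}$$

## E Converting a Scalar into a Phase

A *pulse sequence* is a product of factors $\exp(-it_jG_jHG_j^\dagger)$, with $t_j>0$ and $G_j$ a Clifford gate on the probe. It is implemented by probe gates and forward evolution. Its duration is $\sum_jt_j$.

In this section, $O(s^p)$ denotes only an order of vanishing at $s=0$ in a fixed finite system. Uniformity in system size will come from Lemma B.1.

### E.1 Producing the Leading Term

**Lemma E.1.** *For each Jordan monomial $w$ of degree $m$ there are $t_j>0$ and $G_j$, depending only on $w$, such that $U_w(s)=\prod_j\exp(-ist_jG_jHG_j^\dagger)$ satisfies*
$$U_w(s)^{-1}aU_w(s)=a+is^m[\sigma^3\otimes\pi_\lambda(w),a]+O(s^{m+1})\qquad(a\in\mathcal A_0).$$

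*Proof.* Work with $2\times2$ matrices over the free algebra on symbols $e,f_1,f_2,f_3$, modulo degrees above $m$. Identify $y_{\mu,j}$ with $(i\operatorname{ad}_e)^jf_\mu$. Let $\mathfrak g$ be the real nilpotent Lie algebra generated by the elements
$$X_G=-iG\Big(\mathbb 1\otimes e+\sum_\mu\sigma^\mu\otimes f_\mu\Big)G^\dagger,$$
where $G$ ranges over Clifford gates.

Signed averages over Pauli conjugations, followed by Clifford conjugations, show that $\mathfrak g$ contains $i\mathbb 1\otimes e$ and $i\sigma^\nu\otimes f_\mu$ for $\nu=1,2,3$. So it contains each $i\sigma^\nu\otimes y_{\mu,j}$. The identity
$$[i\sigma^1\otimes u,\,i\sigma^2\otimes v]=-2i\sigma^3\otimes(u\circ v)$$
and its cyclic permutations then give $i\sigma^3\otimes w\in\mathfrak g$.

Let $\Sigma$ be the interior, in the group $\exp\mathfrak g$, of the semigroup generated by the $e^{tX_G}$ with $t\geq0$. It is nonempty by Fact B.2, and is closed under products and Pauli conjugation.

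Suppose $U\in\Sigma$ has the form $\mathbb 1\otimes R+\sum_{\mu\ge1}\sigma^\mu\otimes E_\mu$, where each $E_\mu$ has only terms of degree at least $j$. This always holds for $j=1$. In the product $\prod_{\nu=0}^3\sigma^\nu U\sigma^\nu$, the degree-$j$ parts of the $E_\mu$ cancel. After $m$ such steps we obtain an element $\mathbb 1\otimes R\in\Sigma$.

Since $\Sigma$ is open, it contains $(\mathbb 1\otimes R)\exp(-ic\,\sigma^3\otimes w)$ for some $c>0$. Substitute $e=sH_E$ and $f_\mu=sF_\mu$. The factor $\mathbb 1\otimes R$ commutes with $a$. Rescaling the times removes $c$. ∎

### E.2 Cancelling the Higher Orders

Write $\mathrm{Rot}_\varphi(a)=e^{i\varphi\sigma^3}ae^{-i\varphi\sigma^3}$.

**Lemma E.2.** *Fix Jordan monomials $w_1,\dots,w_M$. For $w=\sum_bc_bw_b$ with $c_b\in[-1,1]$, and for $\tau\ge2$, there is a pulse sequence $U$ depending only on $w$ and $\tau$ with the following properties. Its duration is at most $\tau L(\tau)$, and each interval lasts at least $1/L(\tau)$. If $\|\pi_\lambda(w)-\theta\mathbb 1\|\le\zeta\le1$ for a real $\theta$, then*
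$$\|U^\dagger aU-\mathrm{Rot}_{\tau\theta}(a)\|\le\big(\tau^{-1}+\zeta\tau L(\tau)\big)\|a\|\qquad(a\in\mathcal A_0).$$

*Proof.* **The initial block.** Let $m_b=\deg w_b$, and let $K$ be a common multiple of the $m_b$. Define
$$U_0(s)=\prod_bU_{w_b}\big((2+c_b)^{1/m_b}s^{K/m_b}\big)\,\sigma^1U_{w_b}\big(2^{1/m_b}s^{K/m_b}\big)\sigma^1.$$
Leading terms add under products, and conjugation by $\sigma^1$ reverses their sign. So $U_0(s)$ sends $a$ to $a+is^K[\sigma^3\otimes\pi_\lambda(w),a]+O(s^{K+1})$.

For the analysis only, put $\Delta=\pi_\lambda(w)-\theta\mathbb 1$ and insert an extra factor:
$$V_{K+1}(s)=U_0(s)\,e^{is^K\sigma^3\otimes\Delta}.$$
Then, with $p=K+1$ and $A_p=1$,
$$V_p(s)^{-1}aV_p(s)=\mathrm{Rot}_{A_p\theta s^K}(a)+O(s^p).\tag{7}$$

**Raising the order.** Suppose (7) holds for some $p>K$, and let $E(a)$ be the coefficient of $s^p$ in its error. Both maps in (7) are multiplicative and equal the identity at $s=0$. Hence $E(ab)=E(a)b+aE(b)$. Derivations of a full matrix algebra into a bimodule are inner, so
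$$E(a)=\Big[\sum_{\mu=1}^3\sigma^\mu\otimes E_\mu,\ a\Big]$$
for some environment operators $E_\mu$. The data $(A;E_1,E_2,E_3)$ of such a sequence obey four rules.

- They add under products. This holds because rotations preserve $\mathcal A_0$ and every sequence is the identity at $s=0$.
- Conjugation by $\sigma^3$ gives $(A;-E_1,-E_2,E_3)$.
- Conjugation by $\sigma^1$ gives $(-A;E_1,-E_2,-E_3)$.
- The substitution $s\mapsto us$ multiplies $A$ by $u^K$ and each $E_\mu$ by $u^p$.

Set
$$Y(s)=V_p(s)\,\sigma^3V_p(s)\sigma^3,\qquad V_{p+1}(s)=Y(2^{-1/p}s)^2\,\sigma^1Y(s)\sigma^1.$$
The data of $Y$ are $(2A_p;0,0,2E_3)$. So $V_{p+1}$ has no error at order $p$, and it satisfies (7) at order $p+1$ with
$$A_{p+1}=2(2^{1-K/p}-1)A_p.$$
Since $p\geq K+1$, we get $e^{-Cp}\le A_p\le2^p$. The sequence $V_p(s)$ is a product of at most $6^p$ Pauli conjugates of blocks $V_{K+1}(us)$. Each scale $u$ lies in $[1/p,1]$, because $\prod_{j=2}^p2^{-1/j}\ge1/p$.

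**A bound independent of system size.** For complex $|s|\le1$, the absolute values of the times in $V_p(s)$ sum to at most $C6^p|s|$. The inserted factors are evolutions under a Hamiltonian of norm at most one on $B_\ell$. Thus Lemma B.1 bounds the left side of (7) by $2\|a\|$ on the disc $|s|\le s_p:=c\,6^{-p}$. For small $c$ the rotation obeys the same bound, since $|\theta|\le C$. The Schwarz lemma now gives
$$\|V_p(s)^{-1}aV_p(s)-\mathrm{Rot}_{A_p\theta s^K}(a)\|\le4(|s|/s_p)^p\|a\|.\tag{8}$$

**Repetition.** Let $n=\lceil\tau/(A_p(e^{-p}s_p)^K)\rceil$, and define $s>0$ by $nA_ps^K=\tau$. Then
$$\tfrac12e^{-p}s_p\le s\le e^{-p}s_p,\qquad n\le\tau e^{Cp}.$$
For real $s$, conjugation by $V_p(s)$ is an isometry, and rotations preserve $\mathcal A_0$. Telescoping (8) shows that $V_p(s)^n$ implements $\mathrm{Rot}_{\tau\theta}$ with error at most $4ne^{-p^2}\|a\|$.

Let $U$ be $V_p(s)^n$ with all inserted factors deleted. This is a pulse sequence, and its description involves neither $\lambda$ nor $\theta$. The deletion adds an error of at most $2n6^p\zeta\|a\|$. The duration is at most $Cn$, and every interval lasts at least $c(s/p)^K\ge e^{-Cp}$. Finally, take $p=\lceil C'\sqrt{\log\tau}\rceil$, with $C'$ so large that $p>K$ and $4ne^{-p^2}\le1/\tau$. ∎

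## F A General Learning Guarantee

**Theorem F.1.** *For every separated family there are a nonzero polynomial $Q$ and an algorithm with the following guarantee. Suppose $\|\lambda\|_\infty\le1$ and $|Q(\lambda)|\ge\gamma$. For adversarial initial states, with probability at least $1-\delta$, the output is within $\varepsilon$ of $\Gamma\lambda$ in the maximum norm. The total evolution time is at most*
$$\Big(\gamma^{-C}+\frac{L(1/(\gamma\varepsilon))}{\gamma\varepsilon}\Big)\log\frac1\delta.$$
*Beyond $\gamma^{-C}\log(1/\delta)$ initial queries and operations, it uses $O(\log(1/\varepsilon)\log(\log(1/\varepsilon)/\delta))$ queries and $O(\log(1/\varepsilon)\log(1/(\gamma\varepsilon\delta)))$ post-processing operations. Each interval lasts at least $\min\{\gamma^C,1/L(1/(\gamma\varepsilon))\}$.*

*Proof.* Normalize $|Q_0|\le1$ on $[-1,1]^N$, and set $Q(\lambda)=Q_0(\lambda)\prod_{g\in\Gamma}q(g\lambda)$. Then $|q|\ge\gamma$ on the orbit $\Gamma\lambda$.

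> **Algorithm.** Obtain $\hat\lambda$ from Lemma C.2, with failure probability $\delta/2$, and set $r=c_0\gamma^3$. While $r>\varepsilon$:
>
> 1. Stop if $|q(\hat\lambda)|<\gamma/2$. Otherwise set $\tau=1/(2r|q(\hat\lambda)|)$.
> 2. For each $i$, let $U_i$ be the sequence of Lemma E.2 for $W_{i,\hat\lambda}-c_{i,0}(\hat\lambda)$ and $\tau$.
> 3. Reset the probe to $|+\rangle$, apply $U_i$, and measure $\mathrm{Rot}_{\tau c_{i,0}(\hat\lambda)}(\sigma^2)$. Average $C\log(\log(1/\varepsilon)/\delta)$ outcomes, and clip the average to $[-\sin1,\sin1]$ to get $z_i$.
> 4. Add $r\operatorname{sgn}(q(\hat\lambda))\arcsin z_i$ to $\hat\lambda_i$, simultaneously for all $i$. Halve $r$.

Let $\lambda^*\in\Gamma\lambda$ be within $c_0\gamma^3$ of the initial estimate. We show by induction that $\|\hat\lambda-\lambda^*\|_\infty\le r$.

Suppose this holds at the start of a round. For small $c_0$ we have $|q(\hat\lambda)|\ge\gamma/2$, so $2\le 1/(2r)\le\tau\le1/(\gamma r)$. By (6) and Definition 2.1(a),
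$$\big\|\pi_\lambda(W_{i,\hat\lambda})-q(\hat\lambda)(\lambda_i^*-\hat\lambda_i)\mathbb 1\big\|\le Cr^2.$$

Now $\langle+|\mathrm{Rot}_\varphi(\sigma^2)|+\rangle=\sin2\varphi$, and the rotated measurement restores the constant term of $W_{i,\hat\lambda}$. By Lemma E.2, whatever the state of the environment, the outcome has mean
$$\sin\big(\operatorname{sgn}(q(\hat\lambda))\,(\lambda_i^*-\hat\lambda_i)/r\big)$$
up to an error of at most
$$\tau^{-1}+Cr^2\tau L(\tau)\le2r+C\sqrt{r/\gamma^3}\le1/8.$$
Here we used $L(\tau)\le C\sqrt\tau$ and took $c_0$ small.

By Azuma's inequality and a union bound, all sampling errors in all rounds are at most $1/8$, except with probability $\delta/2$. On $[-\sin1,\sin1]$, the function $\arcsin$ has Lipschitz constant $1/\cos1<2$. So the updated error is at most $r/2$, completing the induction.

There are $O(\log(1/\varepsilon))$ rounds, and the bounds $\tau\le1/(\gamma r)$ sum geometrically. This gives the query and time bounds, after absorbing $\log\log(1/\varepsilon)$ into $L$. Each sequence has a recursive description with $O(\sqrt{\log\tau})$ parameters. Computing these and averaging the outcomes gives the post-processing bound. ∎

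*Proof of Theorem 2.2.* Except with probability $\delta/3$, we have $\|\lambda\|_\infty\le\Lambda:=R+\sqrt{2\log(6N/\delta)}$. Rescaling time replaces $\lambda$, $\varsigma$ and $\varepsilon$ by their quotients by $\Lambda$. By Lemma B.6, $|Q(\lambda/\Lambda)|\ge\gamma:=c(\varsigma\delta/\Lambda)^{\deg Q}$, except with probability $\delta/3$. Apply Theorem F.1 with failure probability $\delta/3$, and use $L(xy)\le L(x)L(y)$. ∎

For completeness we record the standard lower bound.

**Proposition F.2.** *Fix the system size and let the initial states be maximally mixed. An algorithm that learns $\Gamma\lambda$ to accuracy $\varepsilon$ with probability $2/3$, for every $\lambda$ in a fixed nonempty open set, needs total evolution time $\Omega(1/\varepsilon)$.*

*Proof.* Take $\lambda$ with distinct coordinates, and let $\lambda'=\lambda+3\varepsilon e_1$. For small $\varepsilon$, no output is correct for both. Purify the algorithm and replace one evolution interval at a time. In total time $t$, the output distributions differ by at most $O(t\|H_\lambda-H_{\lambda'}\|)=O(t\varepsilon)$ in total variation. This must be at least $1/3$. ∎

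## G Application to Nearest-Neighbor Hamiltonians

We prove Theorem 2.3(1) with $\ell=2$. For $D\ge2$, the Hamiltonian (1) is invariant under permutations of the axes, so $\pi_\lambda$ is reducible. We must show that every one of its sectors determines the parameters.

Lattice inversion gives Definition 2.1(a). Put $M=J^{\mathsf T}J$ and
$$Q_0=\det J\cdot\|JJ^{\mathsf T}-M\|_F^2\cdot\det(h,Mh,M^2h).$$
Let $\lambda,\lambda'$ and $T$ be as in Definition 2.1(b). Primes denote objects built from $\lambda'$.

We use the following *parity observation*. Suppose that at every $n\in\mathbb R^3\setminus\{0\}$, a linear form agrees with one of finitely many even real-analytic functions. Then the form is zero. Indeed, the product of the differences vanishes on a connected set, so one difference vanishes identically, and the form is both odd and even.

**Step 1: The fields agree.** With $S_\pm=\sum_i\sigma_{\pm e_i}$, we have
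$$F=h+JS_++J^{\mathsf T}S_-.$$
The eigenvalues of $n\cdot F$ have the form
$$n\cdot h+a|J^{\mathsf T}n|+b|Jn|\tag{9}$$
with bounded integers $a,b$. Since $T\ne0$, the operators $n\cdot F$ and $n\cdot F'$ share an eigenvalue for every $n$. The parity observation gives $h'=h$.

**Step 2: Operators at depth two.** The matrices $J$ and $J^{\mathsf T}$ are unlinked. By Lemma B.3, the components of $S_\pm$ are polynomials in those of $F$. Define
$$\Phi_i=h+J\sum_j\sigma_{e_i+e_j}+J^{\mathsf T}\sum_{j\ne i}\sigma_{e_i-e_j},\qquad G(n,u)=\sum_i(n\cdot\Phi_i)(u\cdot\sigma_{e_i}).$$
For any positively oriented orthonormal frame $n_1,n_2,n_3$,
$$\mathcal L_E(n_3\cdot S_+)=2G(n_1,n_2)-2G(n_2,n_1),\qquad[v\cdot S_+,G(n,u)]=2iG(n,v\times u).\tag{10}$$
Commuting the first identity with $n_1\cdot S_+$ isolates $G(n_1,n_3)$. Further commutators give every $G(n_1,u)$. So all $G(n,u)$ lie in $\pi_\lambda(\mathfrak F)$.

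**Step 3: $T$ does not annihilate $S_+$ or $S_-$.** We claim that $T(u\cdot S_+)\ne0$ for some $u$. For odd $D$ this holds because $S_+^3$ is invertible.

Suppose the claim fails for $D=2$. The range of $T^\dagger$ is then a nonzero $\pi_\lambda$-invariant subspace on which $S_+$ vanishes. By the second identity in (10), every $G(n,u)$ vanishes there too. On this subspace $\sigma_{e_2}$ acts as $-\sigma_{e_1}$. So the subspace is annihilated by the components of
$$\Phi_1-\Phi_2=J\sigma_{2e_1}-J\sigma_{2e_2}+J^{\mathsf T}\sigma_{e_1-e_2}-J^{\mathsf T}\sigma_{e_2-e_1}.$$
The matrix $J$ is not linked to $-J$ or to $\pm J^{\mathsf T}$. By Lemma B.3, the invertible operator $\sigma^3_{2e_1}$ also annihilates the subspace, a contradiction. The argument for $S_-$ is the same, with $J$ and $J^{\mathsf T}$ exchanged.

**Step 4: The couplings agree up to a rotation.** Apply Lemma B.3 to $(F-h)\oplus(F'-h)$, whose four matrices are $J,J^{\mathsf T},J',J'^{\mathsf T}$. If $J$ were linked to neither primed matrix, some polynomial would equal $u\cdot S_+$ under $\pi_\lambda$ and zero under $\pi_{\lambda'}$. This contradicts Step 3. The same applies to $J^{\mathsf T}$.

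The matrices $J$ and $J^{\mathsf T}$ cannot be linked to the same matrix. After inverting the primed lattice if necessary,
$$J'=JR^{\mathsf T},\qquad J'^{\mathsf T}=J^{\mathsf T}\tilde R^{\mathsf T},\qquad R,\tilde R\in SO(3).$$
Computing $J'^{\mathsf T}J'$ in both ways gives $RMR^{\mathsf T}=M$.

Lemma B.3 also supplies a polynomial in the letters $y_{\mu,0}$ that equals $u\cdot S_+$ under $\pi_\lambda$ and $(Ru)\cdot S_+$ under $\pi_{\lambda'}$. Differentiate it by the rule $y_{\mu,0}\mapsto y_{\mu,1}$. Using (10) in the frames $(n_k)$ and $(Rn_k)$, we obtain
$$T(u\cdot S_+)=((Ru)\cdot S_+)T,\qquad TG(n,u)=G'(Rn,Ru)T.\tag{11}$$

**Step 5: The rotation is trivial.** Fix $n\neq0$. The operators $n\cdot\Phi_i$ act on $B_2\setminus B_1$. They commute, because a shared site carries the same operator in each, and their eigenvalues have the form (9). The same holds for the operators $(Rn)\cdot\Phi_i'$, with $Rn$ and $J'$ in place of $n$ and $J$.

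By Step 3, there are joint eigenvectors $\xi,\xi'$ of these two families such that $t=\langle\xi'|T|\xi\rangle$ satisfies $t(u\cdot S_+)\ne0$ for some $u$. Here $t$ is an operator on $B_1\setminus\{0\}$. Let $\phi_i,\phi_i'$ be the eigenvalues. By (11),
$$t\sum_if(\phi_i)\,u\cdot\sigma_{e_i}=\sum_if(\phi_i')\,((Ru)\cdot\sigma_{e_i})\,t$$
for all $u$, when $f(z)=1$ or $f(z)=z$. Taking commutators extends this to every polynomial $f$.

If the sets $\{\phi_i\}$ and $\{\phi_i'\}$ were disjoint, we could take $f=1$ on the first and $f=0$ on the second. That would give $t(u\cdot S_+)=0$ for all $u$. So the sets meet, for every $n$. The parity observation yields $n\cdot h=(Rn)\cdot h$ for all $n$, that is, $Rh=h$.

Since $R$ commutes with $M$, it fixes the basis $h,Mh,M^2h$. Thus $R=I$ and $J'=J$. ∎

## H Application to Finite-Range Hamiltonians

We prove Theorem 2.3(2). Relabeling sites gives Definition 2.1(a). For (b), the main task is to show that an intertwiner sends single sites to single sites.

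Write $H_X$ for the part of $H$ with support exactly $X$, and set
$$H_{\{x\}}=h\cdot\sigma_x,\qquad H_{\{x,x+v\}}=\sigma_x^{\mathsf T}J(v)\sigma_{x+v},\qquad J(-v)=J(v)^{\mathsf T}.$$
Choose $m\ge2$ such that the kernel of the summation map $\mathbb Z^S\to\mathbb Z^D$ is generated by vectors of $\ell_1$ norm at most $m$. We use depth $\ell=m+2$.

### H.1 Generic Conditions

Put $M_v=J(v)^{\mathsf T}J(v)$. We impose three conditions.

**(G1)** Every coordinate of $\lambda$ is nonzero. For each $v\in S$, the matrix $J(v)$ is invertible, $M_v\ne M_{-v}$, and $h,M_vh,M_v^2h$ are independent. Also $\|J(u)\|_F\ne\|J(v)\|_F$ unless $u=\pm v$.

Each requirement excludes a proper algebraic set. Together they make the $J(v)$ pairwise unlinked. Fix a reference point $\lambda^0$ that has only two-body terms, with invertible and pairwise unlinked $J(v)$.

**(G2)** The operators $F_1,F_2,F_3$ generate $\mathcal A_S$.

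This holds at $\lambda^0$ by Lemma B.3. It is witnessed there by a nonzero minor, so it is generic.

For the last condition, expand an operator as $O=\sum_PP\otimes O_P$ over Pauli strings $P$ on a finite set $X$. Define
$$\mathcal S_X(O)=\Big\{\sum_{P\ne\mathbb 1}\varphi(O_P)P:\ \varphi\text{ a linear functional}\Big\}.$$
This is the space of traceless parts of contractions of $O$ onto $X$. It does not depend on the choice of operator basis.

**(G3)** Let $\emptyset\ne X\subset B_m$ and $b\in\mathcal A_{B_{m+1}\setminus X}$. If every element of $\mathcal S_X(\mathcal Lb)$ has scalar square, then $\mathcal S_X(\mathcal Lb)\subset\mathcal A_z$ for some $z\in X$.

**Lemma H.1.** *Condition (G3) is generic.*

*Proof.* The condition makes sense for complex $\lambda$ and involves no complex conjugation. By Fact B.5, it suffices to prove it for all complex $\lambda$ within a small distance $\eta$ of $\lambda^0$. A nonzero real or imaginary part of the resulting polynomial then works on $\mathbb R^N$. All operators below act on a fixed finite set, so the choice of norm affects only constants.

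Expand $H=\sum_PP\otimes K_P$ on $X$, so that $(\mathcal Lb)_P=i[K_P,b]$. For $x\in X$, let $Y_x=(x+S)\setminus X$. Let $d_x$ be the distance from $b$ to the operators acting trivially on $Y_x$. If $P$ acts on $x$, then $K_P\in\mathcal A_{Y_x}$. Moreover, every $K\in\mathcal A_{Y_x}$ satisfies
$$\|[K,b]\|\le C\|K\|d_x.\tag{12}$$

At $\lambda^0$, the three operators $K_{\sigma_x^\mu}$ generate $\mathcal A_{Y_x}$, by Lemma B.3. So the kernel of $b\mapsto([K_{\sigma_x^\mu},b])_\mu$ consists exactly of the operators trivial on $Y_x$. By finite-dimensionality, and by (12) applied to the perturbation, for small $\eta$ we have
$$cd_x\le\max_\mu\|[K_{\sigma_x^\mu},b]\|\le Cd_x.\tag{13}$$
If $P$ acts on at least two sites, then $K_P$ vanishes at $\lambda^0$, and so
$$\|[K_P,b]\|\le C\eta\min_{x\in\operatorname{supp}P}d_x.\tag{14}$$
These constants are uniform in $b$ and $X$.

If at most one $d_x$ is nonzero, (12) gives the conclusion of (G3). Otherwise, let $d_z\ge d_x>0$ be the two largest, with $z\ne x$. For $\|\varphi\|\le1$, write the corresponding element of $\mathcal S_X(\mathcal Lb)$ as
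$$f=\sum_{y\in X}f_y+r,$$
where $f_y\in\mathcal A_y$ is traceless and $r$ collects the strings on two or more sites. Then $\|f_y\|\le Cd_z$ by (13), and $\|r\|\le C\eta d_x$ by (14).

We can choose $\varphi$ so that both $\|f_z\|\ge cd_z$ and $\|f_x\|\ge cd_x$. To see this, let $\varphi_1$ maximize the first norm and $\varphi_2$ the second. One of $\varphi_1$, $\varphi_2$ and $(\varphi_1+\varphi_2)/2$ attains at least a quarter of both maxima, and (13) bounds the maxima below.

The part of $f^2$ with support exactly $\{x,z\}$ is then $2f_xf_z$, up to an error of norm at most $C\eta d_xd_z$. Since $\|f_xf_z\|\geq c^2d_xd_z$, this part is nonzero for small $\eta$. Hence $f^2$ is not scalar. ∎

Let $Q_0$ be a nonzero polynomial whose nonvanishing implies (G1)–(G3). Fix $\lambda,\lambda'$ and $T$ as in Definition 2.1(b).

### H.2 Recovering the Sites

**Lemma H.2.** *There is a $*$-automorphism $\alpha$ of $\mathcal A_{B_\ell}$ that fixes $\mathcal A_0$ pointwise, preserves $\mathcal A_{B_j}$ for $j\le\ell$, and satisfies $\alpha\mathcal L=\mathcal L'\alpha$ on $\mathcal A_{B_{m+1}}$.*

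*Proof.* Let $\mathcal B_j$ be the algebra generated by $\mathcal A_0$ and the operators $\mathcal L_E^kF_\mu$ with $k<j$. For $a\in\mathcal A_0$ and an environment operator $O$,
$$\mathcal La=\sum_\mu i[\sigma^\mu,a]\otimes F_\mu,\qquad\mathcal LO=\mathcal L_EO+\sum_\mu\sigma^\mu\otimes i[F_\mu,O].\tag{15}$$
So $\mathcal L\mathcal B_j\subset\mathcal B_{j+1}$.

We claim that $\mathcal B_j=\mathcal A_{B_j}$. One inclusion follows from supports. For the other, suppose $\mathcal A_x\subset\mathcal B_j$. Together, $\mathcal A_x$ and $\mathcal L\mathcal A_x$ generate the translates of the $F_\mu$ by $x$. By (G2), these generate $\mathcal A_{x+S}$. So $\mathcal A_{x+S}\subset\mathcal B_{j+1}$, and the claim follows by induction.

Thus $\pi_\lambda$ and $\pi_{\lambda'}$ are irreducible, and $T$ is a multiple of a unitary. Let $\alpha$ be conjugation by $\mathbb 1\otimes T$. It sends the generators of $\mathcal B_j$ to those of $\mathcal B_j'$. By (15), $\alpha\mathcal L=\mathcal L'\alpha$ on the generators of $\mathcal B_{\ell-1}$. The Leibniz rule extends this to all of $\mathcal B_{\ell-1}$. ∎

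**Lemma H.3.** *There is a permutation $\psi$ of $B_m$ with $\alpha(\mathcal A_x)=\mathcal A_{\psi(x)}$.*

*Proof.* Suppose $\alpha(\mathcal A_X)=\mathcal A_{X'}$ for nonempty $X,X'\subset B_m$. This holds initially for $X=X'=B_m$.

Let $x$ and $v$ be the lexicographically largest elements of $X$ and $S$, respectively. Then $y=x+v$ lies in $B_{m+1}\setminus X$, and its only neighbor in $X$ is $x$. Put $b=\sigma_y^3$. The space $\mathcal S_X(\mathcal Lb)$ consists of traceless operators on $x$, so its elements have scalar squares. Contracting against $\sigma_y^1$ and $\sigma_y^2$ shows that it contains $\sum_\mu J(v)_{\mu\nu}\sigma_x^\mu$ for $\nu=1,2$. These two operators generate $\mathcal A_x$.

The map $\alpha$ sends the commutant of $\mathcal A_X$ to that of $\mathcal A_{X'}$. Hence $\alpha(b)\in\mathcal A_{B_{m+1}\setminus X'}$, and
$$\alpha\big(\mathcal S_X(\mathcal Lb)\big)=\mathcal S_{X'}(\mathcal L'\alpha(b)).$$
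By (G3) for $\lambda'$, this space lies in $\mathcal A_z$ for some $z\in X'$. Therefore $\alpha(\mathcal A_x)=\mathcal A_z$. Taking relative commutants gives $\alpha(\mathcal A_{X\setminus\{x\}})=\mathcal A_{X'\setminus\{z\}}$, and we continue by induction. ∎

### H.3 Recovering the Lattice

The permutation $\psi$ preserves each ball, so it fixes $0$ and permutes $S$. Write $\alpha(u\cdot\sigma_x)=(R_xu)\cdot\sigma_{\psi(x)}$, where $R_x\in SO(3)$ and $R_0=I$.

The restriction of $\mathcal L$ to $\mathcal A_x$ determines the sum of the terms containing $x$. So $\alpha(H_X)=H'_{\psi(X)}$ whenever $X\in\mathcal E$ meets $B_{m-1}$. In particular, for $x\in B_{m-1}$ and $v\in S$, the difference $\psi(x+v)-\psi(x)$ lies in $S$, and
$$h'=R_xh,\qquad J'\big(\psi(x+v)-\psi(x)\big)=R_xJ(v)R_{x+v}^{\mathsf T}.\tag{16}$$

Taking $x=0$ gives $h'=h$ and $J'(\psi(v))=J(v)R_v^{\mathsf T}$. Comparing Frobenius norms and using (G1) gives $\psi(-v)=-\psi(v)$. The relation $J'(-\psi(v))=J'(\psi(v))^{\mathsf T}$ then reads
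$$J(v)^{\mathsf T}R_{-v}^{\mathsf T}=R_vJ(v)^{\mathsf T}.$$
Multiplying each side by its transpose gives $M_v=R_vM_vR_v^{\mathsf T}$. Also $R_vh=h$, by (16). So $R_v$ fixes the basis $h,M_vh,M_v^2h$. Hence $R_v=I$ and $J'(\psi(v))=J(v)$.

Now suppose $x\in B_{m-1}$ has $R_x=I$, and write $\psi(x+v)-\psi(x)=\psi(u)$ with $u\in S$. By (16), $J(u)=J(v)R_{x+v}^{\mathsf T}$. The couplings are pairwise unlinked, so $u=v$ and $R_{x+v}=I$. By induction,
$$\psi(v_1+\dots+v_j)=\psi(v_1)+\dots+\psi(v_j)\qquad(v_i\in S,\ j\le m).$$

By the choice of $m$, the map $\psi|_S$ respects every integer relation among the elements of $S$. It therefore extends to an endomorphism $g$ of $\mathbb Z^D$. Its image contains $S$, so $g\in GL_D(\mathbb Z)$.

For every $X\in\mathcal E$ containing $0$, the term $H'_{gX}$ is $H_X$ with its sites relabeled by $g$. This term is nonzero, so $gX\in\mathcal E$. Thus $g$ permutes the finitely many members of $\mathcal E$ that contain $0$. By translation invariance, $g\in\Gamma$ and $\lambda'=g\lambda$. This proves Definition 2.1(b) and completes the proof of Theorem 2.3. ∎

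## References

- [BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
- [BMN09] D. Burgarth, K. Maruyama, F. Nori. Coupling strength estimation for spin chains despite restricted access. arXiv:0810.2866.
- [CCH25] S. Chen, J. Cotler, H.-Y. Huang. Quantum probe tomography. arXiv:2510.08499.
- [CPR19] J. Cotler, G. Penington, D. Ranard. Locality from the spectrum. *Commun. Math. Phys.* 368, 2019.
- [For72] E. Formanek. Central polynomials for matrix rings. *J. Algebra* 23, 1972.
- [GMC+26] W. Gong, M. Ma, S. Chen, J. Cotler, H.-Y. Huang. Out-of-control Hamiltonian learning. arXiv:2610.06709.
- [HTFS23] H.-Y. Huang, Y. Tong, D. Fang, Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Phys. Rev. Lett.* 130, 2023.
- [JS72] V. Jurdjevic, H. Sussmann. Control systems on Lie groups. *J. Differential Equations* 12, 1972.
- [KL05] K. Khodjasteh, D. Lidar. Fault-tolerant quantum dynamical decoupling. *Phys. Rev. Lett.* 95, 2005.
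- [KLV10] K. Khodjasteh, D. Lidar, L. Viola. Arbitrarily accurate dynamical control in open quantum systems. *Phys. Rev. Lett.* 104, 2010.
- [KLY15] S. Kimmel, G. H. Low, T. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* 92, 2015.
- [KOM18] G. Kato, M. Owari, K. Maruyama. Algebra and Hilbert space structures induced by quantum probes. arXiv:1803.11128.
- [Kre74] A. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.
- [LXG+26] S. Liu, Z. Xu, A. Gorshkov, X. Wu, Y.-X. Wang, Z.-Y. Wei. Learning many-body Hamiltonians using a local probe. arXiv:2610.02157.
- [MKS+26] S. Matsuura, Y. Kawamura, J. Salfi, F. Nori, E. Baril, S. Iso. Quantum nature import. arXiv:2612.13846.
- [OMTK13] M. Owari, K. Maruyama, T. Takui, G. Kato. Probing untouchable environment as a resource for quantum computing. arXiv:1301.2152.
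- [SC17] A. Sone, P. Cappellaro. Hamiltonian identifiability assisted by single-probe measurement. arXiv:1609.09446.
- [Sus87] H. Sussmann. A general theorem on local controllability. *SIAM J. Control Optim.* 25, 1987.
- [Suz90] M. Suzuki. Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations. *Phys. Lett. A* 146, 1990.
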